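# A Short Proof of Finite Convergence of a Disjunctive Cutting Plane Algorithm for Bilinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rahimian and Mehrotra (2020) showed that their disjunctive cutting plane algorithm, started from a bounded relaxation and under a stability assumption, finds an $\epsilon$-optimal solution of a bilinear program or detects infeasibility in finitely many iterations. We give a short, elementary proof of this theorem. A vertex that minimizes the objective minus a small multiple of the squared Euclidean norm is near-optimal, so the algorithm examines it. Unless the algorithm stops, a cut at this vertex removes a ball of fixed radius, which can happen only finitely often in a bounded set. The proof takes no limits of sets. For Euclidean projections, it also gives an explicit iteration bound, which is exponential in the dimension.

**Keywords:** Bilinear programming, Disjunctive programming, Cutting planes, Finite convergence, Farthest points

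## 1 Introduction

This paper concerns the continuous bilinear program

$$
\begin{aligned}
\min_{\boldsymbol x,\boldsymbol y}\ \ & \boldsymbol f_0^\top \boldsymbol x+\boldsymbol g_0^\top \boldsymbol y+\boldsymbol x^\top \boldsymbol A_0\boldsymbol y\\
\text{s.t.}\ \ & \boldsymbol f_\iota^\top \boldsymbol x+\boldsymbol g_\iota^\top \boldsymbol y+\boldsymbol x^\top \boldsymbol A_\iota\boldsymbol y+b_\iota\le 0,\quad \iota\in[p],\\
& \underline{\boldsymbol x}\le \boldsymbol x\le\overline{\boldsymbol x},\quad \underline{\boldsymbol y}\le \boldsymbol y\le\overline{\boldsymbol y},
\end{aligned}\tag{1}
$$

with variables $\boldsymbol x\in\mathbb R^n$, $\boldsymbol y\in\mathbb R^m$ and arbitrary real data.

Saxena et al. (2010) derive disjunctive cuts for nonconvex quadratic constraints from secant inequalities, and Fampa and Lee (2018) adapt these cuts to bilinear terms. Rahimian and Mehrotra (2020) generate such cuts at all near-optimal vertices of the current relaxation, as Owen and Mehrotra (2001) do for mixed-integer linear programs. The main result of Rahimian and Mehrotra (2020, Theorem 1) is that this algorithm finds an $\epsilon$-optimal solution or detects infeasibility after finitely many iterations.

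The difficulty is that a vertex can be far from every term of a disjunction and yet close to the convex hull of the terms. A large constraint violation therefore does not by itself give a deep cut. Rahimian and Mehrotra handle this by passing to the limit of the relaxations. They approximate an extreme point of the limit set by vertices, and then argue that the associated breakpoints, disjunctive hulls, and projection distances converge. Ten lemmas prepare this argument (their Lemmas 5–14). Our numbering and comparisons refer to their preprint, not to later revisions.

Related results are known for iterated closures; see Averkov (2011, Theorem 3.6), Bienstock et al. (2017, Theorem 3.3), and Qiu and Davarnia (2026, Theorem 2). The shortest such argument we know is that of Bienstock et al., who follow Averkov. It also passes to a limit set, and it uses Hausdorff convergence and the cap lemma for extreme points. A closure imposes all the inequalities that its disjunctions yield. These results thus do not directly cover an algorithm that adds one inequality per disjunction, and only at near-optimal vertices.

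Our proof needs no limit set. In each iteration we name one vertex and bound the depth of its cut from below by a constant. The bound follows from a Lipschitz estimate and the expansion of a square. We do not change the algorithm, and we invoke none of the results above.

The ingredients are classical. The chosen vertex is a farthest point from a fixed center, as in the usual proof of the theorem of Straszewicz (1935) on exposed points. Kojima and Tunçel (2000) and Kojima and Takeda (2001) use enclosing balls to analyze successive convex relaxations, and the latter obtain iteration bounds. The final compactness step is in the manner of Kelley (1960). Our contribution is the observation that the algorithm already separates such a farthest point in every iteration in which it does not stop, and that this alone forces termination.

Section 2 recalls the lifted problem. Section 3 describes the disjunctions and cuts. Section 4 states the algorithm and proves the theorem, and Section 5 concludes.

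**Notation and Definitions:** We write $[k]=\{1,\dots,k\}$. A triple $(\boldsymbol x,\boldsymbol y,\boldsymbol W)$ with $\boldsymbol W\in\mathbb R^{n\times m}$ is treated as a vector $\boldsymbol q\in\mathbb R^d$, where $d=n+m+nm$. The Euclidean norm is $\|\cdot\|_2$. The algorithm measures distances in an arbitrary fixed norm $\|\cdot\|$, whose dual norm is $\|\cdot\|_*$. The convex hull and the set of extreme points of $\mathcal B$ are $\operatorname{conv}(\mathcal B)$ and $\operatorname{ext}(\mathcal B)$.

## 2 Lifted Formulation

Replace each product $x_iy_j$ in (1) by a variable $W_{ij}$. The objective becomes a linear function $\boldsymbol c^\top\boldsymbol q$, and the constraints define a polyhedron $\mathcal K\subseteq\mathbb R^d$. We allow the description of $\mathcal K$ to include finitely many further valid linear inequalities. Problem (1) is then equivalent to

$$
z^*=\min_{\boldsymbol q\in\mathcal F}\boldsymbol c^\top\boldsymbol q,\qquad \mathcal F:=\{\boldsymbol q\in\mathcal K\mid \boldsymbol W=\boldsymbol x\boldsymbol y^\top\},\tag{BLP}
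$$

with $z^*=+\infty$ if $\mathcal F=\emptyset$.

Fix orthonormal bases $\{\boldsymbol u_1,\dots,\boldsymbol u_n\}$ of $\mathbb R^n$ and $\{\boldsymbol v_1,\dots,\boldsymbol v_m\}$ of $\mathbb R^m$. For an index $a=(i,j)\in[n]\times[m]$, define the linear functions

$$
w(\boldsymbol q)=\boldsymbol u_i^\top\boldsymbol W\boldsymbol v_j,\qquad s_1(\boldsymbol q)=\frac{\boldsymbol u_i^\top\boldsymbol x+\boldsymbol v_j^\top\boldsymbol y}{2},\qquad s_2(\boldsymbol q)=\frac{\boldsymbol u_i^\top\boldsymbol x-\boldsymbol v_j^\top\boldsymbol y}{2},
$$

whose dependence on $a$ we suppress. The residual

$$
r_a(\boldsymbol q):=\boldsymbol u_i^\top(\boldsymbol W-\boldsymbol x\boldsymbol y^\top)\boldsymbol v_j=w(\boldsymbol q)-s_1(\boldsymbol q)^2+s_2(\boldsymbol q)^2\tag{2}
$$

vanishes on $\mathcal F$.

## 3 Disjunctions and Separating Inequalities

This section describes the cut generation procedure of Rahimian and Mehrotra (2020, Algorithm 1). Its input is a polytope $S\subseteq\mathcal K$, a point $\hat{\boldsymbol q}\in S$, and an index $a$.

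### 3.1 Single-Vector Disjunction

For $k=1,2$, split the interval $[\min_S s_k,\max_S s_k]$ into two closed intervals at $s_k(\hat{\boldsymbol q})$, and let $[\ell_k,h_k]$ be one of them. Each of the four choices defines a *term*. It consists of the points of $S$ that satisfy $\ell_k\le s_k\le h_k$ for $k=1,2$, together with the secant inequalities

$$
\begin{aligned}
\sigma_1&:=w-(\ell_1+h_1)s_1+\ell_1h_1+s_2^2\le0,\\
\sigma_2&:=-w-(\ell_2+h_2)s_2+\ell_2h_2+s_1^2\le0.
\end{aligned}\tag{3}
$$

Let $\mathcal D_a(S,\hat{\boldsymbol q})$ be the union of the four terms. It is a compact subset of $S$.

Part (ii) below turns the violation of (3) at $\hat{\boldsymbol q}$, noted in Rahimian and Mehrotra (2020, Lemma 2), into a distance bound.

**Lemma 1.** *Suppose that $\|\boldsymbol q\|_2\le R$ for all $\boldsymbol q\in S$, and let $L=1+2R$. Then*

*(i) $\mathcal F\cap S\subseteq\mathcal D_a(S,\hat{\boldsymbol q})$;*

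*(ii) $|r_a(\hat{\boldsymbol q})|\le L\|\boldsymbol q-\hat{\boldsymbol q}\|_2$ for all $\boldsymbol q\in\mathcal D_a(S,\hat{\boldsymbol q})$.*

*Proof.* By (2),

$$
\sigma_1=r_a+(s_1-\ell_1)(s_1-h_1),\qquad \sigma_2=-r_a+(s_2-\ell_2)(s_2-h_2).\tag{4}
$$

(i) Given $\boldsymbol q\in\mathcal F\cap S$, choose intervals that contain $s_1(\boldsymbol q)$ and $s_2(\boldsymbol q)$. At $\boldsymbol q$, the residual is zero and both products in (4) are nonpositive, so (3) holds.

(ii) Fix a term that contains $\boldsymbol q$. Since $s_k(\hat{\boldsymbol q})$ is an endpoint of $[\ell_k,h_k]$, both products in (4) vanish at $\hat{\boldsymbol q}$. Hence $|r_a(\hat{\boldsymbol q})|=\sigma_k(\hat{\boldsymbol q})$ for some $k$.

We have $\|\nabla w\|_2=1$ and $\|\nabla s_1\|_2=\|\nabla s_2\|_2=1/\sqrt2$. The values of $s_1$ and $s_2$ on $S$, including the interval endpoints, are therefore at most $R/\sqrt2$ in absolute value. Differentiating (3) gives $\|\nabla\sigma_k\|_2\le1+R+R=L$ on the convex set $S$. As $\sigma_k(\boldsymbol q)\le0$, we obtain

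$$
|r_a(\hat{\boldsymbol q})|\le\sigma_k(\hat{\boldsymbol q})-\sigma_k(\boldsymbol q)\le L\|\boldsymbol q-\hat{\boldsymbol q}\|_2.\qquad\square
$$

### 3.2 Projection Cut

Suppose that the compact convex set $\mathcal P=\operatorname{conv}(\mathcal D_a(S,\hat{\boldsymbol q}))$ is nonempty, and let $\boldsymbol q^*$ minimize $\|\boldsymbol q-\hat{\boldsymbol q}\|$ over $\mathcal P$. Following Stubbs and Mehrotra (1999), the procedure returns an inequality

$$
\boldsymbol\alpha^\top(\boldsymbol q-\boldsymbol q^*)\ge0\tag{5}
$$

that is valid for $\mathcal P$, where $\boldsymbol\alpha$ is a subgradient of $\|\cdot-\hat{\boldsymbol q}\|$ at $\boldsymbol q^*$. The existence of a subgradient for which (5) holds on $\mathcal P$ is the first-order optimality condition for $\boldsymbol q^*$ (Rockafellar, 1970, Theorem 27.4). Any such subgradient may be used.

By the subgradient inequality, every $\boldsymbol q$ that satisfies (5) also satisfies

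$$
\|\boldsymbol q-\hat{\boldsymbol q}\|\ \ge\ \|\boldsymbol q^*-\hat{\boldsymbol q}\|+\boldsymbol\alpha^\top(\boldsymbol q-\boldsymbol q^*)\ \ge\ \|\boldsymbol q^*-\hat{\boldsymbol q}\|.\tag{6}
$$

## 4 Finite Convergence of the Cutting Plane Algorithm

### 4.1 Definitions and Assumptions

**Definition 1.** *A point $\boldsymbol q\in\mathcal K$ is **$\epsilon$-feasible** if $|r_a(\boldsymbol q)|\le\epsilon$ for all $a$. It is an **$\epsilon$-optimal solution** if, in addition, $\boldsymbol c^\top\boldsymbol q\le z^*+\epsilon$.*

**Assumption 1 (Boundedness).** *There is $R>0$ such that $\|\boldsymbol q\|_2\le R$ for all $\boldsymbol q\in\mathcal K$.*

Rahimian and Mehrotra do not list this assumption in their theorem, but their proof explicitly takes $\mathcal K$ to be bounded. It can always be arranged by including the inequalities of McCormick (1976) in $\mathcal K$. It cannot simply be omitted. If (1) has a zero objective and only box constraints, and $\boldsymbol W$ is left free, then $\mathcal K$ has no vertices and the algorithm below never stops.

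**Assumption 2 (Stability).** *If $\mathcal F=\emptyset$, then $\bar{\mathcal F}^\eta=\emptyset$ for some $\eta>mn\epsilon$, where*

$$
\bar{\mathcal F}^\eta:=\{\boldsymbol q\in\mathcal K\mid |\boldsymbol u^\top(\boldsymbol W-\boldsymbol x\boldsymbol y^\top)\boldsymbol v|\le mn\eta\ \text{ whenever }\|\boldsymbol u\|_2=\|\boldsymbol v\|_2=1\}.
$$

This is the stability hypothesis of the original theorem. We need it only to prevent the algorithm from returning a nearly feasible point of an infeasible problem.

### 4.2 General Basis

The following is Algorithm 2 of Rahimian and Mehrotra (2020), in our notation.

> **Algorithm 1.** Given $\gamma>0$ and $\epsilon>0$, set $S^0=\mathcal K$. For $t=0,1,2,\dots$:
>
> 1. If $S^t=\emptyset$, stop and report infeasibility.
> 2. Let $\underline z^t=\min_{\boldsymbol q\in S^t}\boldsymbol c^\top\boldsymbol q$ and $\Omega^t=\{\boldsymbol q\in\operatorname{ext}(S^t)\mid\boldsymbol c^\top\boldsymbol q\le\underline z^t+\gamma\}$.
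> 3. If some $\hat{\boldsymbol q}\in\Omega^t$ is $\epsilon$-feasible and $\boldsymbol c^\top\hat{\boldsymbol q}\le\underline z^t+\epsilon$, stop and return it.
> 4. For each $\hat{\boldsymbol q}\in\Omega^t$ and each $a$ with $|r_a(\hat{\boldsymbol q})|>\epsilon/4$, form $\mathcal D_a(S^t,\hat{\boldsymbol q})$. If it is empty, stop and report infeasibility. Otherwise, generate the cut (5).
> 5. Obtain $S^{t+1}$ by adding these cuts to $S^t$.

Under Assumption 1, each iteration adds finitely many cuts, so every $S^t$ is a polytope.

**Theorem 1** (Rahimian and Mehrotra, 2020). *Let $\gamma>0$ and $\epsilon>0$, fix any orthonormal bases of $\mathbb R^n$ and $\mathbb R^m$, and suppose that Assumption 1 holds. Then Algorithm 1 stops after finitely many iterations, and it either returns an $\epsilon$-optimal solution of (BLP) or correctly reports that $\mathcal F=\emptyset$. If Assumption 2 also holds, it reports infeasibility whenever $\mathcal F=\emptyset$.*

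*Proof.* **Termination.** With $L=1+2R$, define the positive constants

$$
\tau=\min\{\gamma,\epsilon\},\qquad \lambda=\frac{\tau}{R^2},\qquad G=\max_{\|\boldsymbol q\|_2\le R}\|\boldsymbol c-2\lambda\boldsymbol q\|_*,\qquad \delta=\frac{\lambda\epsilon^2}{GL^2}.
$$

Consider an iteration $t$ in which the algorithm does not stop. The concave function

$$
\phi(\boldsymbol q)=\boldsymbol c^\top\boldsymbol q-\lambda\|\boldsymbol q\|_2^2
$$

attains its minimum over the polytope $S^t$ at a vertex $\boldsymbol q^t$. For every $\boldsymbol q\in S^t$, rearranging $\phi(\boldsymbol q^t)\le\phi(\boldsymbol q)$ in two ways gives

$$
\boldsymbol c^\top\boldsymbol q^t-\boldsymbol c^\top\boldsymbol q\ \le\ \lambda\big(\|\boldsymbol q^t\|_2^2-\|\boldsymbol q\|_2^2\big)\ \le\ \tau,\tag{7}
$$

$$
(\boldsymbol c-2\lambda\boldsymbol q^t)^\top(\boldsymbol q-\boldsymbol q^t)\ \ge\ \lambda\|\boldsymbol q-\boldsymbol q^t\|_2^2.\tag{8}
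$$

By (7), $\boldsymbol q^t\in\Omega^t$ and $\boldsymbol c^\top\boldsymbol q^t\le\underline z^t+\epsilon$. Since Step 3 did not stop the algorithm, $|r_a(\boldsymbol q^t)|>\epsilon$ for some $a$. Step 4 therefore generates a cut from $\mathcal D=\mathcal D_a(S^t,\boldsymbol q^t)$. By (8) and Lemma 1(ii), every $\boldsymbol q\in\mathcal D$ satisfies

$$
(\boldsymbol c-2\lambda\boldsymbol q^t)^\top(\boldsymbol q-\boldsymbol q^t)\ >\ \lambda\epsilon^2/L^2\ =\ G\delta.\tag{9}
$$

This inequality is linear in $\boldsymbol q$, so it holds on $\operatorname{conv}(\mathcal D)$. In particular, it holds at the projection $\boldsymbol q^*$ that defines the cut. There its left side is at most $G\|\boldsymbol q^*-\boldsymbol q^t\|$, so $\|\boldsymbol q^*-\boldsymbol q^t\|>\delta$. Now (6) gives

$$
\|\boldsymbol q-\boldsymbol q^t\|>\delta\qquad\text{for all }\boldsymbol q\in S^{t+1}.\tag{10}
$$

Every later vertex $\boldsymbol q^{t'}$ lies in $S^{t+1}$. The points $\boldsymbol q^0,\boldsymbol q^1,\dots$ are thus pairwise more than $\delta$ apart. The bounded set $\mathcal K$ contains no infinite sequence with this property, so the algorithm stops.

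**Correctness.** By Lemma 1(i), the validity of (5), and induction on $t$, the set $\mathcal F$ is contained in every $S^t$ and in every set formed in Step 4. A report of infeasibility is therefore correct. Moreover, $\underline z^t\le z^*$, so a point returned in Step 3 is $\epsilon$-optimal.

Finally, if $\boldsymbol q$ is $\epsilon$-feasible and $\boldsymbol u,\boldsymbol v$ are Euclidean unit vectors, then

$$
|\boldsymbol u^\top(\boldsymbol W-\boldsymbol x\boldsymbol y^\top)\boldsymbol v|=\Big|\sum_{i,j}(\boldsymbol u^\top\boldsymbol u_i)(\boldsymbol v^\top\boldsymbol v_j)\,r_{(i,j)}(\boldsymbol q)\Big|\le mn\epsilon,
$$

so $\boldsymbol q\in\bar{\mathcal F}^\eta$ for all $\eta\ge\epsilon$. If $\mathcal F=\emptyset$ and Assumption 2 holds, no such point exists, and the algorithm can stop only by reporting infeasibility. $\square$

**Corollary 1.** *Suppose that Assumption 1 holds and the projections are Euclidean. With $\tau=\min\{\gamma,\epsilon\}$, the number of iterations that Algorithm 1 completes without stopping is at most*

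$$
\left(1+\frac{2R^2(1+2R)^2\,(R\|\boldsymbol c\|_2+2\tau)}{\tau\epsilon^2}\right)^{n+m+nm}.
$$

*Proof.* By (10), the balls of radius $\delta/2$ centered at the points $\boldsymbol q^t$ are disjoint. They lie in a ball of radius $R+\delta/2$, so a comparison of volumes bounds their number by $(1+2R/\delta)^d$. Substitute the value of $\delta$, using $G=\|\boldsymbol c\|_2+2\tau/R$. $\square$

### 4.3 Discussion

The proof shows what vertex exploration contributes. An optimal vertex of the relaxation is only guaranteed to satisfy (8) with $\lambda=0$, which gives no lower bound on the depth of its cut. A tolerance $\gamma>0$ leaves room for $\lambda>0$. Then (8) converts distance from the terms of the disjunction into the linear inequality (9), which passes to their convex hull.

Only one cut per iteration enters the proof. Theorem 1 and Corollary 1 therefore remain true if Step 4 treats just the vertex $\boldsymbol q^t$ and one index $a$ with $|r_a(\boldsymbol q^t)|>\epsilon$. Finding $\boldsymbol q^t$ is a concave minimization problem, so we claim no computational advantage for this variant.

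Lemma 1 uses only that $\boldsymbol u_i$ and $\boldsymbol v_j$ are unit vectors. One may thus replace the fixed bases in Steps 3 and 4 by a leading pair of singular vectors of $\hat{\boldsymbol W}-\hat{\boldsymbol x}\hat{\boldsymbol y}^\top$, computed at each $\hat{\boldsymbol q}\in\Omega^t$. The residual to be tested is then the largest singular value, which bounds $|r_a(\hat{\boldsymbol q})|$ for every choice of bases. The same proof applies with the same constants.

## 5 Conclusion

We proved the finite convergence theorem of Rahimian and Mehrotra (2020) for their algorithm, under the hypotheses used in their proof. Following one explicitly chosen near-optimal vertex per iteration replaces the analysis of limiting relaxations and disjunctions by the two inequalities (7) and (8). For Euclidean projections the argument also bounds the number of iterations. We do not know how far this bound is from the worst case.

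## References

Averkov, G. (2011). On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526.

Bienstock, D., C. Chen, and G. Muñoz (2017). Outer-product-free sets for polynomial optimization and oracle-based cuts. arXiv:1610.04604, version of April 2017.

Fampa, M. and J. Lee (2018). Efficient treatment of bilinear forms in global optimization. arXiv:1803.07625.

Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *J. Soc. Indust. Appl. Math. 8*(4), 703–712.

Kojima, M. and A. Takeda (2001). Complexity analysis of successive convex relaxation methods for nonconvex sets. *Math. Oper. Res. 26*(3), 519–542.

Kojima, M. and L. Tunçel (2000). Cones of matrices and successive convex relaxations of nonconvex sets. *SIAM J. Optim. 10*(3), 750–778.

McCormick, G. P. (1976). Computability of global solutions to factorable nonconvex programs: Part I – convex underestimating problems. *Math. Program. 10*(1), 147–175.

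Owen, J. H. and S. Mehrotra (2001). A disjunctive cutting plane procedure for general mixed-integer linear programs. *Math. Program. 89*(3), 437–448.

Qiu, J. and D. Davarnia (2026). Intersection cuts for mixed-integer nonlinear programs via decision-diagram-free sets. arXiv:2611.19197.

Rahimian, H. and S. Mehrotra (2020). A finitely convergent disjunctive cutting plane algorithm for bilinear programming. Preprint, Optimization Online, https://optimization-online.org/2020/01/7594/.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Saxena, A., P. Bonami, and J. Lee (2010). Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations. *Math. Program. 124*(1–2), 383–411.

Straszewicz, S. (1935). Über exponierte Punkte abgeschlossener Punktmengen. *Fund. Math. 24*, 139–143.

Stubbs, R. A. and S. Mehrotra (1999). A branch-and-cut method for 0-1 mixed convex programming. *Math. Program. 86*(3), 515–532.
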